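# When Is Frugal Optimization Possible? A Characterization for Every Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frugal hyperparameter optimization seeks a good configuration at a total cost comparable to the cost of evaluating that configuration once. The guarantee of Wu, Wang and Huang requires a strong relation between loss and cost. We determine what is achievable without such a relation, for convex losses and every continuous cost function. Up to a factor $O(d^2\log(2/\epsilon))$ and a constant change in the resolution $\epsilon$, the optimal total cost equals the worst-case cost per unit of Tukey depth. One derivative-free algorithm attains this bound for all cost functions and all cost levels at once. We also prove that a polynomial frugality guarantee exists if and only if the cost satisfies a quantitative Helly theorem. The depth formula extends to costs that must be learned from time-limited evaluations, and it gives sharp rates for Lipschitz costs.

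## 1 Introduction

Training time can vary by orders of magnitude across hyperparameter configurations. Wu, Wang and Huang (2021) therefore judge a tuning method by its total evaluation cost, relative to the cost of the optimal configuration. Their direct search FLOW² stays within a factor $O(d\epsilon^{-2})$ of the cost of a local optimum. The proof assumes a Lipschitz cost. It also assumes that, in a band of costs just above the optimum's, a costlier configuration never has a smaller loss. They ask which conditions frugality really needs, and how observed costs should be used.

The second assumption is restrictive. Let $x,x'$ have equal cost inside the band, with neither a local maximizer of the cost. Approaching each through costlier points shows that a continuous loss takes the same value at both. Within the band, the loss is thus essentially a function of the cost alone.

We answer both questions for convex losses, assuming no relation between loss and cost.

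### 1.1 Problem formulation

The search space $\mathcal X$ is a compact convex subset of the unit ball of $\mathbb R^d$ with nonempty interior. A *loss* is an unknown convex 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$. Evaluating $x\in\mathcal X$ reveals $f(x)$ and costs $g(x)$, where $g:\mathcal X\to(0,\infty)$ is any continuous function. Until Section 2.4 the algorithm knows $g$. For $t\ge g_{\min}$, write
$$S_t=\{x\in\mathcal X:g(x)\le t\},\qquad J=1+\lfloor\log_2(g_{\max}/g_{\min})\rfloor .$$

An algorithm *matches $y$ at resolution $\epsilon$* once it has evaluated a point $z$ with
$$f(z)\le\max_{\|w-y\|\le\epsilon}f(w).$$
This is the usual scale-free criterion for cutting-plane methods (Nesterov 2004, §3.2). It implies $f(z)\le f(y)+\epsilon$.

Algorithms may be randomized. Let $G_\epsilon(\pi,f,y)$ be the expected cost that algorithm $\pi$ pays up to and including the matching evaluation. A goal that is never reached has infinite cost. We want to determine
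$$\mathrm{OPT}_\epsilon(t)=\inf_\pi\ \sup_f\ \sup_{y\in S_t}G_\epsilon(\pi,f,y).$$

### 1.2 Contribution

For a finitely supported probability measure $\mu$, define the Tukey depth with margin $\epsilon\ge0$ and the *cost of depth* by
$$D^\epsilon_\mu(x)=\min_{\|v\|=1}\mu\{y:\langle v,y-x\rangle\ge-\epsilon\},\qquad
W_\epsilon(t)=\sup_{\mu\text{ on }S_t}\ \inf_{x\in\mathcal X}\ \frac{g(x)}{D^\epsilon_\mu(x)} .$$
Division by zero gives $\infty$. The quantity $W$ involves neither losses nor algorithms. Our main result (Theorems 1 and 2) is that, for every $g$, every $t$ and $0<\epsilon\le1$,
$$\boxed{\ \tfrac15\,W_{2\epsilon}(t)\ \le\ \mathrm{OPT}_\epsilon(t)\ \le\ O\!\big(d^2\log(2/\epsilon)\big)\,W_{\epsilon/2}(t).\ }$$
The constants are absolute. The upper bound uses only loss values and needs no knowledge of $t$. The lower bound holds even with subgradients.

Theorem 3 gives a necessary and sufficient condition for frugality. Its necessity holds for smooth losses and ordinary additive error. Theorem 4 extends the depth formula to an unknown cost from any finite family.

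Section 3 evaluates the formula. Every known quasiconvex cost permits a total of $O(d^3\log(2/\epsilon))\,g(x^*)$. In contrast, with three cost-related hyperparameters, a monotone Lipschitz cost can force every algorithm to pay $\Omega(g_{\max})$, however cheap the optimum is.

### 1.3 Related work

Cost-aware Bayesian optimization often divides an acquisition function by a cost estimate (Snoek et al. 2012; Lee et al. 2020). Expected improvement per unit cost can be arbitrarily suboptimal (Astudillo et al. 2021). Recent convex theory prices the accuracy of an evaluation (Paing and Jacot 2026) or the summand of a finite sum (Mohri et al. 2026), whereas we price its location. In one dimension our problem is close to priced binary search (Charikar et al. 2002).

The closest geometric work is by Basu and Oertel (2017). They minimize a convex function over a closed set by querying a deepest point of that set, and they bound its depth using the Helly number. Their queries have unit cost. Their lower bounds reflect the Helly number only for integer and mixed-integer lattices. Helly numbers also bound optimality certificates (Basu et al. 2017), and Helly and centerpoint theorems with a margin appear in Adiprasito et al. (2020).

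Eliminating the most hypotheses per unit cost is a standard rule in interactive learning (Hanneke 2006; Guillory and Bilmes 2010), also when costs depend on the response (Sabato 2018). We borrow its counting argument. Those general theorems lose the logarithm of the number of hypotheses, which for discretized convex losses is exponential in $d$.

At constant cost, $O(d^2\log d\,\log(1/\epsilon))$ values suffice (Protasov 1996), and essentially quadratic lower bounds are known (Kerger 2026; Dorn et al. 2026). The factor between our bounds is thus about the complexity of the constant-cost problem. We know of no earlier characterization for general location-dependent costs.

## 2 Method

We present the algorithm, its cost analysis, the condition for frugality, and the extension to unknown costs. Full proofs are in the appendices.

### 2.1 Depth per cost

**Algorithm 1: DPC**

1. **Inputs:** $\epsilon\ge0$ and $\eta>0$ with $\epsilon+2\eta\le1$.
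2. **Initialization:** Cover $\mathcal X$ by $N\le(5/\eta)^d$ closed balls of radius $\eta/2$ centered in $\mathcal X$. Form $Y$ by taking a cheapest point of $\mathcal X$ from each ball.
3. For $B=g_{\min},2g_{\min},4g_{\min},\dots$, set $V\gets Y$. While $V\neq\emptyset$, let $\mu$ be uniform on $V$ and do one of the following.
   - **Cut.** If some $x\in\mathcal X$ has $g(x)\le B\,D^\epsilon_\mu(x)$, obtain a direction $v$ from Lemma 1, using a cube on which $g\le2g(x)$. Delete every $y\in V$ with $\langle v,y-x\rangle\ge-\epsilon$.
   - **Postpone.** Otherwise, delete a most expensive point of $V$.

**Insights about the frugality of DPC.** Lemma 1 estimates a subgradient direction from $O(d)$ evaluations near $x$. Whatever direction it returns, the cut removes at least a fraction $D^\epsilon_\mu(x)$ of the candidates. DPC accepts an expensive evaluation only when that fraction justifies the price. Postponing the costliest candidates lets one run serve all cost levels.

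### 2.2 Cost analysis of DPC

**Theorem 1 (Total cost of DPC).** For every loss and every $y\in\mathcal X$,
$$G_{\epsilon+2\eta}(\mathrm{DPC},f,y)\le32(d+1)\big(1+d\ln(5/\eta)\big)\,W_\epsilon(g(y)).$$

**Theorem 2 (Lower bound for every cost).** Let $\epsilon\in[0,1]$, $\eta\in(0,1]$ and $t\ge g_{\min}$. For every algorithm, even one that also receives a subgradient, some loss has a unique minimizer $x^*\in S_t$ such that matching $x^*$ at resolution $\epsilon$ has expected cost at least $W_{\epsilon+\eta}(t)/5$. The same bound holds for reaching additive error $(\eta/8)^J$.

**Proof idea.** The definition of depth supplies a least informative cut at every point. These cuts need not come from one convex function. We reconcile them by making them geometrically flatter as the cost increases. At each point, the answer then comes from a cut designed for a point of at most twice the cost. The minimizer is hidden at a sample from $\mu$ by deleting the cuts that would exclude it.

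### 2.3 The condition for frugality

Call an affine function *normalized* if its gradient has length one.

**Condition $H_\epsilon(t;n,T)$.** For every finite family $\mathcal A$ of normalized affine functions, the following holds. If each subfamily of at most $n$ members is simultaneously nonpositive at some point of $S_t$, then all members are at most $\epsilon$ at some point of $S_T$.

In words, if any few linear constraints can be met cheaply, then all of them can be nearly met at moderate cost. Let $h_\epsilon(g)$ be the least positive integer $h$ such that $H_\epsilon(t;h,ht)$ holds for all $t\ge g_{\min}$.

**Proposition 1.** $H_\epsilon(t;n,T)$ implies $W_\epsilon(t)\le nT$.

**Theorem 3 (Frugality is a Helly property).** Let $0<\epsilon\le1/2$.

(a) For every loss, DPC matches every $y\in\mathcal X$ at resolution $2\epsilon$ at expected cost $O(d^2\log(2/\epsilon))\,h_\epsilon(g)^2\,g(y)$.

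(b) Let $\rho\ge1$ and $\delta=2^{-14}(\epsilon/J)^4$. Consider the losses that have a 1-Lipschitz gradient and a unique minimizer $x^*$, lying in $\mathcal X$. Suppose some algorithm, possibly using gradients, evaluates a $\delta$-optimal point of each such loss at expected cost at most $\rho\,g(x^*)$. Then
$$h_\epsilon(g)=O\big(\rho\,J\,d^2\log(2J/\epsilon)\big).$$

Consequently, a class of costs admits a guarantee $\mathrm{poly}(d,J,1/\epsilon)\,g(x^*)$ for smooth convex losses **if and only if** $h_\epsilon(g)\le\mathrm{poly}(d,J,1/\epsilon)$ on that class. The equivalence also holds with $\log(2/\epsilon)$ in place of $1/\epsilon$. Whenever such a guarantee exists, DPC achieves one without smoothness or gradients, against every configuration at once.

**Proof idea.** For (b), suppose the constraints cannot be nearly met at moderate cost. We exclude the cheap points one cost scale at a time. If no constraint excluded many of the remaining points, we could hide a minimizer among them. Constraints chosen at earlier scales are made steep, so cheaper evaluations reveal nothing.

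### 2.4 Unknown costs

Now let $g$ be an unknown member of a known finite family $\mathcal G$ of continuous positive costs. An *action* $(x,s)$ evaluates $x$ with time limit $s>0$. Its outcome is $o_g=g(x)$ if $g(x)\le s$, and $o_g=\infty$ otherwise. The algorithm pays $\min(o_g,s)$ and observes $o_g$. It learns $f(x)$ only if $o_g<\infty$.

Let $\mu$ range over finitely supported probability measures on pairs $(y,g)$ with $g(y)\le t$. Depth refers to the marginal of $y$. Define
$$\Gamma_\mu(x,s,o)=\mu\{o_g\ne o\}+\mathbf 1[o<\infty]\,D_\mu^\epsilon(x),\qquad
R_\mu(x,s)=\sup_{o\in(0,s]\cup\{\infty\}}\frac{\min(o,s)}{\Gamma_\mu(x,s,o)},$$
and $W_\epsilon(\mathcal G,t)=\sup_\mu\inf_{x,s}R_\mu(x,s)$. The two terms of $\Gamma$ measure what an action reveals about the cost and about the loss. For $\mathcal G=\{g\}$ the limit $s=g(x)$ is optimal, and we recover $W_\epsilon(t)$.

**Theorem 4 (Use of cost observations).** Let $\epsilon\ge0$, $\eta>0$ and $\epsilon+2\eta\le1$.

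(a) One algorithm, for every $g\in\mathcal G$ and every loss, matches every $y\in\mathcal X$ at resolution $\epsilon+2\eta$ at expected cost
$$O\big(d^2\log(2/\eta)+d\log|\mathcal G|\big)\,W_\epsilon(\mathcal G,g(y)).$$

(b) Let $t\ge\min_{g\in\mathcal G}g_{\min}$. For every algorithm there are $g\in\mathcal G$ and a loss with unique minimizer $x^*\in\mathcal X$ such that $g(x^*)\le t$, and matching $x^*$ at resolution $\epsilon$ has expected cost at least $W_{\epsilon+\eta}(\mathcal G,t)/10$.

### 2.5 Discussions

**(1) Approximate cost models.** Suppose a known continuous $\hat g$ satisfies $\hat g\le g\le A\hat g$. Running DPC with $\hat g$ gives Theorem 1 with $A\,W_\epsilon(Ag(y))$ in place of $W_\epsilon(g(y))$.

**(2) Gradients.** If gradients are available, one query replaces Lemma 1. Theorem 1 then improves by a factor $d$ and holds for all differentiable pseudoconvex losses.

**(3) Limits.** We count evaluation cost only, and DPC as stated uses computation exponential in $d$. We assume exact loss values and continuous hyperparameters. For constant cost, Theorem 1 is about a factor $d$ weaker than Protasov's bound. The theorem of Wu et al. also covers nonconvex losses under its own conditions, so our results do not contain it.

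## 3 Examples

**Proposition 2 (Quasiconvex costs).** Suppose $q\le g\le Aq$, where $q$ is the minimum of $k$ quasiconvex functions. Then $W_\epsilon(t)\le Ak(d+1)t$.

On a logarithmic scale, every positive combination of monomials in the hyperparameters is convex. This includes the factorized costs of Wu et al.

Next let $\Pi$ be the projection onto $m$ cost-related coordinates. Constants $c_m,C_m>0$ depend only on $m$.

**Proposition 3 (Lipschitz costs).** Let $\Lambda\ge1$ and $0<\epsilon\le1/\Lambda$. In each row below, $W_\epsilon/t$ is at most $C_md$ times the stated rate. In some instance it is at least $c_m$ times that rate.

| Assumption | Rate |
|---|---|
| $g$ known and $\Lambda t$-Lipschitz in $\Pi x$ | $1$ if $m=1$; $\sqrt\Lambda$ if $m=2$; $\Lambda$ if $m\ge3$ |
| $g$ known, $\ln g$ is $\Lambda$-Lipschitz in $\Pi x$ | $\Lambda^{(m-1)/2}$ |
| $g\in\mathcal G$ unknown, each $\ln g$ is $\Lambda$-Lipschitz in $\Pi x$ | $\Lambda^m$ |

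In the first two rows, the hard cost is nondecreasing in every coordinate. In the first row it has $g_{\max}=(1+\Lambda)t$.

Finally, call a method *cost-oblivious* if its queries depend only on observed losses and its own randomness. FLOW² and its restarted version CFO are of this kind.

**Proposition 4 (Cost information is necessary).** On the unnormalized box $[0,M]^2$, let $g_i(x)=e^{x_i}$ for $i=1,2$. For every cost-oblivious method there are an index $i$ and a smooth convex loss whose unique minimizer over the box has $g_i(x^*)=1$, such that reaching error below $M^2/9$ has expected cost at least $e^{M/3}/2$.

The origin is a cheapest point for both costs, so a low-cost start does not prevent this. One observation at $(1,0)$ identifies the cost. After rescaling, DPC then reaches the same error at cost $O(1)$.

## 4 Conclusion and Future Work

For convex losses, the optimal total cost is governed by depth per unit cost, and frugality is equivalent to a Helly property of the cost. It remains open to narrow the factor $d^2\log(2/\epsilon)$, to find when the bound can be attained with polynomial computation, and to treat noisy evaluations.

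## References

- Adiprasito, Bárány, Mustafa, Terpai (2020). Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*
- Astudillo, Jiang, Balandat, Bakshy, Frazier (2021). Multi-step budgeted Bayesian optimization with unknown evaluation costs. *NeurIPS*.
- Basu, Conforti, Cornuéjols, Weismantel, Weltge (2017). Optimality certificates for convex minimization and Helly numbers. arXiv:1610.08648.
- Basu, Oertel (2017). Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.*
- Charikar, Fagin, Guruswami, Kleinberg, Raghavan, Sahai (2002). Query strategies for priced information. *JCSS*.
- Dorn et al. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
- Guillory, Bilmes (2010). Interactive submodular set cover. *ICML*.
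- Guzmán, Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Hanneke (2006). The cost complexity of interactive learning. Manuscript.
- Kerger (2026). Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.
- Lee, Perrone, Archambeau, Seeger (2020). Cost-aware Bayesian optimization. arXiv:2003.10870.
- Lee, Sidford, Vempala (2018). Efficient convex optimization with membership oracles. *COLT*.
- Mohri, Globerson, Kaplan, Koren, Mansour (2026). Cost-aware learning. arXiv:2604.28020.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
- Nesterov (2004). *Introductory Lectures on Convex Optimization*.
- Paing, Jacot (2026). Convex optimization is free when accuracy is expensive. arXiv:2609.35418.
- Protasov (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*.
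- Sabato (2018). Submodular learning and covering with response-dependent costs. *Theoret. Comput. Sci.*
- Snoek, Larochelle, Adams (2012). Practical Bayesian optimization of machine learning algorithms. *NeurIPS*.
- Wu, Wang, Huang (2021). Frugal optimization for cost-related hyperparameters. *AAAI*; arXiv:2005.01571.

## A More Details about the Cost Analysis

### A.1 Facts

**Fact 1 (Helly).** If finitely many convex sets in $\mathbb R^d$ have empty intersection, then so do at most $d+1$ of them.

**Fact 2 (Centerpoint theorem).** Every finitely supported $\mu$ has a point $x$ in the convex hull of its support with $D^0_\mu(x)\ge1/(d+1)$. Hence $g_{\min}\le W_\epsilon(t)\le(d+1)g_{\max}$.

**Fact 3 (Moreau envelope).** For convex 1-Lipschitz $u$ and $\lambda>0$, put
$$\tilde u(x)=\min_z\big\{\lambda u(z)+\tfrac12\|x-z\|^2\big\}.$$
This function is convex and $\lambda$-Lipschitz, has a 1-Lipschitz gradient, and has the same minimizers as $u$. The minimum is attained at the unique $z$ with $x-z\in\lambda\,\partial u(z)$, and $\nabla\tilde u(x)=x-z$.

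**Fact 4 (Dudley 1974).** Let $K$ be a nonempty compact convex subset of the unit ball of $\mathbb R^m$, and let $0<r\le1$. Some intersection of at most $C_mr^{-(m-1)/2}$ closed halfspaces contains $K$ and lies within distance $r$ of $K$.

### A.2 Technical lemmas

The first lemma adapts the randomized finite differences of Lee, Sidford and Vempala (2018).

**Lemma 1 (A cut from values).** Let $0<\eta\le1$, and let $Q\subset\mathcal X$ be an open axis-parallel cube within distance $\eta/2$ of $x$. With at most $4d+4$ expected evaluations, all in $Q$, one can find an evaluated point $z$ and a unit vector $v$ such that, almost surely,
$$f(w)\ge f(z)\quad\text{whenever }\|w\|\le2\text{ and }\langle v,w-x\rangle\ge\eta .$$

*Proof.* Evaluate two independent uniform points $p,q\in Q$. A nonminimal level set of a convex function has measure zero. So if $f(p)=f(q)$, then almost surely $p$ is a global minimizer, and we return $z=p$ with any $v$.

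Otherwise order the points so that $\Delta=f(p)-f(q)\in(0,1]$. Choose $r>0$ with $r\sqrt d\le\Delta/2$ and $p+[-2r,2r]^d\subset Q$. Put $\sigma=r\eta\Delta/(48d)$. Draw $z$ uniformly from $p+[-r,r]^d$ and compute
$$u_i^+=\frac{f(z+\sigma e_i)-f(z)}\sigma,\qquad u_i^-=\frac{f(z)-f(z-\sigma e_i)}\sigma .$$
Redraw $z$ until $\|u^+-u^-\|_1\le\eta\Delta/24$.

We have $u_i^-\le u_i^+$, $|u_i^+|\le1$ and $u_i^-(z)=u_i^+(z-\sigma e_i)$. The integral of $u_i^+-u_i^-$ over $z_i$ therefore telescopes to at most $2\sigma$. Thus $\mathbb E\|u^+-u^-\|_1\le d\sigma/r=\eta\Delta/48$, and each attempt succeeds with probability at least $1/2$. The expected number of evaluations is at most $2+2(2d+1)$.

Let $\xi\in\partial f(z)$ for the accepted $z$. Then $u^-\le\xi\le u^+$ coordinatewise. Also $\|\xi\|\ge\Delta/2$, because $f(z)-f(q)\ge\Delta/2$ and $\|z-q\|\le1$. Hence $\|u^+-\xi\|\le\eta\|\xi\|/12$, and $v=u^+/\|u^+\|$ is within $\eta/6$ of $\xi/\|\xi\|$. For $w$ as in the statement,
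$$\big\langle\xi/\|\xi\|,\,w-z\big\rangle\ge\langle v,w-x\rangle-\|z-x\|-\tfrac\eta6\|w-z\|\ge\eta-\tfrac\eta2-\tfrac\eta2=0 .$$
Convexity gives $f(w)\ge f(z)$. ∎

The cube required by DPC exists because $g$ is continuous and $x$ is a limit of interior points.

**Lemma 2 (Hiding).** Let $F$ be a function, and let $f_y$ be losses indexed by the support of $\mu$. Suppose each $x\in\mathcal X$ has a set $E(x)$ with $\mu(E(x))\le g(x)/\Phi$, such that $f_y$ and $F$ give the same oracle answer at $x$ whenever $y\notin E(x)$. Let $\tau_y$ be an algorithm's cost on $f_y$ up to and including its first query $x$ with $y\in E(x)$. Then $\mathbb E\tau_y\ge\Phi/2$ for some $y$.

*Proof.* Fix the random seed, and let $x_1,x_2,\dots$ be the queries made on $F$. The run on $f_y$ makes the same queries through the first $x_i$ with $y\in E(x_i)$. A union bound over the longest initial segment of total cost at most $c$ gives $\mu\{y:\tau_y\le c\}\le c/\Phi$. Hence the $\mu$-average of $\tau_y$ is at least $\int_0^\Phi(1-c/\Phi)\,dc=\Phi/2$. Now average over the seed. ∎

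Shrinking slopes are a classical device in resisting oracles (Nemirovski and Yudin 1983), where they shrink from query to query. In the next lemma they are fixed in advance by location.

**Lemma 3 (Reconciling the cuts).** Let $\mu$ be finitely supported in $\mathcal X$. Let $\epsilon\in[0,1]$, $\eta\in(0,1]$ and $\theta=\eta/8$, and let $j:\mathcal X\to\{0,\dots,K-1\}$ be any map. There are a convex function $F$, losses $f_y$ and sets $E(x)$ such that, for all $x\in\mathcal X$ and $y\in\operatorname{supp}\mu$:

1. $y$ is the unique minimizer of $f_y$, $f_y(y)=0$, and $f_y\le\theta^K$ within distance $\epsilon$ of $y$.
2. If $y\notin E(x)$, then $f_y(x)=F(x)>\theta^K$, and the two functions share a subgradient at $x$ that does not depend on $y$.
3. $\mu(E(x))=D_\mu^{\epsilon+\eta}(p)$ for some $p\in\mathcal X$ with $j(p)\le j(x)$.

*Proof.* Choose a finite set $P\subset\mathcal X$ such that every $x\in\mathcal X$ is within $\eta/2$ of some $p\in P$ with $j(p)=j(x)$. For $p\in P$, let $v_p$ attain the minimum defining $D_\mu^{\epsilon+\eta}(p)$. Put
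$$E_p=\{y:\langle v_p,y-p\rangle\ge-\epsilon-\eta\},\qquad \ell_p(x)=\theta^{j(p)}\big(\langle v_p,x-p\rangle+\eta\big),$$
$$F=\max_{p\in P}\ell_p,\qquad f_y(x)=\max\Big\{\theta^K\|x-y\|,\ \max_{p:\,y\notin E_p}\ell_p(x)\Big\}.$$
An empty maximum is omitted. These functions are convex and 1-Lipschitz. If $y\notin E_p$, then $\ell_p<0$ within distance $\epsilon$ of $y$. This proves item 1.

For $x\in\mathcal X$, fix a maximizer $p(x)$ in the definition of $F(x)$, and set $E(x)=E_{p(x)}$. The choice of $P$ gives
$$F(x)\ge\theta^{j(x)}\eta/2=4\theta^{j(x)+1}.$$
Every $p$ has $\ell_p(x)\le3\theta^{j(p)}$. Hence $j(p(x))\le j(x)$, which proves item 3.

If $y\notin E(x)$, then $\ell_{p(x)}$ occurs in $f_y$. Moreover $\theta^K\|x-y\|\le2\theta^K<F(x)$. So $f_y(x)=F(x)$, and $\nabla\ell_{p(x)}$ is a common subgradient. This proves item 2. ∎

### A.3 Full proofs of Theorems 1 and 2

**Proof of Theorem 1.** Call the work done for one value of $B$ a stage. A cut at $x$ multiplies $|V|$ by at most $1-g(x)/B\le e^{-g(x)/B}$. Every cut of a stage except possibly the last leaves $V$ nonempty, and the last has $g(x)\le B$. So the cut points of a stage satisfy
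$$\sum g(x)\le B(1+\ln N).$$
Conditionally on the past, a cut at $x$ has expected cost at most $8(d+1)g(x)$. A stage therefore has expected cost at most $8(d+1)B(1+\ln N)$.

Fix $y$ and put $t=g(y)$. Some $y'\in Y$ has $\|y-y'\|\le\eta$ and $g(y')\le t$. Consider the first stage with $B>W_\epsilon(t)$. Since $W_\epsilon(t)\ge g_{\min}$, the values of $B$ through this stage sum to at most $4W_\epsilon(t)$.

In this stage $y'$ is never postponed. Indeed, if $y'$ is a most expensive point of $V$, then $V\subset S_t$, and the definition of $W_\epsilon(t)$ provides a cut. So $y'$ is deleted by a cut with $\langle v,y'-x\rangle\ge-\epsilon$.

The point $w=y+(\epsilon+2\eta)v$ has $\|w\|\le2$ and $\langle v,w-x\rangle\ge\eta$. Lemma 1 gives $f(z)\le f(w)$, so $y$ is matched. Summing the stage costs proves the bound. ∎

**Proof of Theorem 2.** Let $\Phi=\frac45W_{\epsilon+\eta}(t)$. There is a measure $\mu$ on $S_t$ with $D_\mu^{\epsilon+\eta}\le g/\Phi$ throughout $\mathcal X$. Apply Lemma 3 with $j(x)=\lfloor\log_2(g(x)/g_{\min})\rfloor$ and $K=J$.

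If $j(p)\le j(x)$, then $g(p)\le2g(x)$. So item 3 gives $\mu(E(x))\le2g(x)/\Phi$. By items 1 and 2, either goal on $f_y$ requires a query $x$ with $y\in E(x)$. Lemma 2 gives expected cost at least $\Phi/4$ for some $y$. ∎

## B More Details about the Condition for Frugality

**Proof of Proposition 1.** Fix $\mu$ on $S_t$. Consider all normalized affine functions $a$ with $\mu\{a>0\}<1/n$. Any $n$ of them are nonpositive at a common point of the support. By the condition and compactness of $S_T$, some $x\in S_T$ has $a(x)\le\epsilon$ for all of them.

Suppose $D^\epsilon_\mu(x)<1/n$, with minimizing direction $v$. Since the support is finite, $a=\langle v,\cdot-x\rangle+\epsilon'$ belongs to the family for some $\epsilon'>\epsilon$. This contradicts $a(x)\le\epsilon$. Thus $g(x)/D^\epsilon_\mu(x)\le nT$. ∎

**Proof of Theorem 3.** Part (a) follows from Proposition 1 and Theorem 1 with $\eta=\epsilon/2$.

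For (b), put
$$\gamma=\frac\epsilon{4J},\qquad\alpha=\frac1{6(d+1)\rho},\qquad n=J\big\lceil1+\alpha^{-1}d\ln(3/\gamma)\big\rceil .$$
We prove $H_\epsilon(t;n,3\rho t)$ for all $t$. Since $n\ge3\rho$, this gives $h_\epsilon(g)\le n$. It suffices to treat $t\le g_{\max}$. We argue by contraposition: given a finite family with $\max\mathcal A>\epsilon$ on $S_{3\rho t}$, we find at most $n$ members whose maximum is positive on $S_t$.

*Step 1: induction over cost scales.* Let $t_k=2^{k-J}t$ and $\beta_k=\epsilon-2k\gamma$. We construct subfamilies $\mathcal A_0\subset\dots\subset\mathcal A_J$ with
$$\max\mathcal A_k\ge\beta_k\quad\text{on }S_{t_k}.$$
Here $S_{t_k}$ is empty if $t_k<g_{\min}$. This is the case for $k=0$, so we take $\mathcal A_0=\emptyset$. Since $\beta_J=\epsilon/2$, the family $\mathcal A_J$ will be the one we need.

Fix $k\ge1$ and put $b=\beta_{k-1}-\gamma$. Say that $a$ *covers* $y$ if $a(y)>b$.

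> **Claim.** Let $V\subset S_{t_k}$ be finite and nonempty, with no point covered by a member of $\mathcal A_{k-1}$. Then some $a\in\mathcal A$ covers at least a fraction $\alpha$ of $V$.

Given the claim, take a $\gamma$-net of $S_{t_k}$ with at most $(3/\gamma)^d$ points and cover its uncovered points greedily. This adds at most $n/J$ functions to $\mathcal A_{k-1}$. The resulting maximum is at least $b-\gamma=\beta_k$ on $S_{t_k}$, which completes the induction.

*Step 2: hard losses.* Suppose the claim fails, and let $\mu$ be uniform on $V$. Each $a\in\mathcal A$ leaves some point of $V$ uncovered. Hence $a-b\le3$ within distance 1 of $\mathcal X$.

Let $\mathcal L$ consist of the *steep* functions $a-b$ for $a\in\mathcal A_{k-1}$, and the *flat* functions $\frac\gamma4(a-b)$ for $a\in\mathcal A$. Steep functions are nonpositive on $V$. Each flat function is positive on less than a fraction $\alpha$ of $V$. Put $\lambda=\gamma^2/8$, so that $\lambda^2=\delta$, and define
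$$F=\max\mathcal L,\qquad f_y(x)=\max\Big\{\tfrac\lambda4\|x-y\|,\ \max_{\ell\in\mathcal L:\ \ell(y)\le0}\ell(x)\Big\}.$$
Following Guzmán and Nemirovski (2015), we smooth these functions locally, using Fact 3. Each $\tilde f_y$ is an admissible smooth loss with unique minimizer $y$ and minimum value 0.

*Step 3: indistinguishability.* Let $x\in S_{3\rho t}$, and let $z$ attain the minimum defining $\tilde F(x)$. Then $\|x-z\|\le\lambda$. Since $b\le\epsilon-\gamma$, we have $F(x)>\gamma^2/4=2\lambda$, and so $F(z)>\lambda$.

By Carathéodory's theorem, $(x-z)/\lambda$ is a convex combination of the gradients of at most $d+1$ members of $\mathcal L$ that are active at $z$. Let $E(x)$ be the set of $y\in V$ at which one of these members is positive.

If $y\notin E(x)$, all these members occur in $f_y$. Also $\frac\lambda4\|z-y\|<\lambda<F(z)$. Therefore $f_y(z)=F(z)$ and $x-z\in\lambda\,\partial f_y(z)$. By Fact 3, $\tilde f_y$ and $\tilde F$ have the same value and gradient at $x$. That value exceeds $\lambda^2=\delta$.

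For $x\notin S_{3\rho t}$, put $E(x)=V$. Every $\delta$-optimal point $x\in\mathcal X$ of $\tilde f_y$ now has $y\in E(x)$.

*Step 4: the price of information.* We check that $\mu(E(x))\le g(x)/(3\rho t_k)$ for every $x$.

- If $g(x)>3\rho t$, the right side exceeds 1.
- If $t_{k-1}<g(x)\le3\rho t$, then $\mu(E(x))\le(d+1)\alpha=1/(6\rho)<g(x)/(3\rho t_k)$.
- If $g(x)\le t_{k-1}$, some steep function is at least $\gamma$ at $x$ by induction. At $z$ it is at least $\gamma-\lambda>3\gamma/4$, while every flat function is at most $3\gamma/4$. Only steep functions are active, so $E(x)=\emptyset$.

By Lemma 2, the expected cost on some $\tilde f_y$ is at least $\frac32\rho t_k>\rho g(y)$. This contradicts the hypothesis and proves the claim. ∎

## C More Details about Unknown Costs

**Proof of Theorem 4.** Let $g_0=\min_{g\in\mathcal G}g_{\min}$. The outcome $o=\infty$ shows that $R_\mu(x,s)\ge s$, and that $R_\mu(x,s)=\infty$ if $s<g_0$. Hence $W_\epsilon(\mathcal G,t)\ge g_0$. A centerpoint with a time limit above all costs shows that $W_\epsilon(\mathcal G,t)$ is finite.

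*(a)* Build the set $Y_g$ of Algorithm 1 for each $g\in\mathcal G$. Run stages $B=g_0,2g_0,\dots$, each starting from all pairs $(y,g)$ with $y\in Y_g$. Let $\mu$ be uniform on the surviving pairs.

If no action has $R_\mu(x,s)\le B$, delete a pair with the largest value of $g(y)$. Otherwise perform such an action, observe $o$, and delete the pairs with $o_g\ne o$. If $o<\infty$, also cut at $x$ as in DPC. For this cut, use time limit $2o$ and a cube on which each member of $\mathcal G$ is at most twice its value at $x$. These evaluations all finish.

The fraction deleted is at least the larger of the two terms of $\Gamma_\mu(x,s,o)$. It is therefore at least $\min(o,s)/(2B)$. As in Theorem 1, the actions of a stage satisfy
$$\sum\min(o,s)\le2B\big(1+\ln(N|\mathcal G|)\big).$$
The cuts multiply the expected cost by $O(d)$.

Let $g$ be the true cost, and choose $y'\in Y_g$ for $y$ as in Theorem 1. The pair $(y',g)$ is never deleted for a wrong outcome. Once $B>W_\epsilon(\mathcal G,g(y))$, it cannot be postponed either. It is then deleted by a cut, which matches $y$. Summing over the stages proves (a).

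*(b)* Let $\Phi=\frac45W_{\epsilon+\eta}(\mathcal G,t)$, and use margin $\epsilon+\eta$ in $\Gamma$. There is a measure $\mu$ such that every action has a *reference outcome* $o$ with
$$\Gamma_\mu(x,s,o)\le\min(o,s)/\Phi .$$
Apply Lemma 3 to the marginal of $y$. Take $j(x)$ to be the rank, counted upward from 0, of $D_\mu^{\epsilon+\eta}(x)$ among its finitely many values. Item 3 gives $\mu(E(x))\le D_\mu^{\epsilon+\eta}(x)$.

Say that $(y,g)$ *deviates* at an action if $o_g\ne o$, or if $o<\infty$ and $y\in E(x)$. The deviating pairs have mass at most $\Gamma_\mu(x,s,o)$.

We bound the probability of matching within total cost $\Phi/4$. Truncating all time limits to $\Phi/4$ preserves every run that does so, and we assume this has been done. Fix the random seed. Answer the actions with their reference outcomes and the values of $F$. Stop when the total reference cost first exceeds $\Phi/4$, or when the algorithm has no next action.

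The total reference cost is at most $\Phi/2$. So pairs of mass at least $1/2$ never deviate. For each such pair, the true run on $(f_y,g)$ agrees with the reference run. By items 1 and 2 of Lemma 3, it does not match $y$ within cost $\Phi/4$. Averaging over the seed, some pair has expected cost at least $\Phi/8$. ∎

## D More Details about the Examples

We verify $H_0(t;n,T)$, which implies $H_\epsilon(t;n,T)$, by contraposition. Given $\mathcal A$, let
$$K=\{x\in\mathcal X:a(x)\le0\text{ for all }a\in\mathcal A\},$$
and assume $K\cap S_T=\emptyset$. Suppose $S_t$ can be covered by $k$ convex subsets of $\mathcal X$ that miss $K$. Applying Fact 1 inside each subset gives at most $k(d+1)$ members of $\mathcal A$ with no common nonpositive point in $S_t$. If such a cover always exists, Proposition 1 yields
$$W_\epsilon(t)\le k(d+1)T.\tag{1}$$

**Proof of Proposition 2.** We have $S_t\subset\{q\le t\}\subset S_{At}$, and the middle set is a union of $k$ convex sets. Apply (1) with $T=At$. ∎

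**Proof of Proposition 3.** Let $\psi(r)=t(1+\Lambda r)$ for the first row and $\psi(r)=te^{\Lambda r}$ for the second.

*Upper bounds for known costs.* Fix $0<r\le1$ and take $T=\psi(r)$. If $K$ is empty, cover $S_t$ by $\mathcal X$. Otherwise, the Lipschitz assumption puts every point of $\Pi S_t$ at distance greater than $r$ from $\Pi K$. Apply Fact 4 to $\Pi K$, obtaining halfspaces $H_i$. The convex sets $\{x\in\mathcal X:\Pi x\notin H_i\}$ cover $S_t$ and miss $K$. By (1),
$$W_\epsilon(t)\le C_m(d+1)\,\psi(r)\,r^{-(m-1)/2}.$$
Take $r=1$ in the first row when $m\ge3$, and $r=1/\Lambda$ in all other cases.

*Lower bounds for known costs.* Let $\mathcal X$ be the part of the unit ball with all coordinates nonpositive, and let $g(x)=\psi(1-\|\Pi x\|)$. This cost satisfies the row's assumption and is nondecreasing in each coordinate. The set $S_t$ is an orthant of the unit sphere of $\mathbb R^m$. Let $\mu$ be uniform on a maximal $\sqrt\epsilon$-separated subset of $S_t$. This subset has at least $c_m\epsilon^{-(m-1)/2}$ points.

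Take $x$ with $r=1-\|\Pi x\|<1$, and let $v=\Pi x/\|\Pi x\|$. Any support point $y$ with $\langle v,y-x\rangle\ge-\epsilon$ satisfies $\|y-v\|^2\le2(r+\epsilon)$. Comparing areas on the sphere, there are at most $C_m((r+\epsilon)/\epsilon)^{(m-1)/2}$ such points. After adjusting constants, $D^\epsilon_\mu(x)\le C_m(r+\epsilon)^{(m-1)/2}$, and this also holds trivially for $r=1$. Hence
$$W_\epsilon(t)\ge c_m\inf_{0\le r\le1}\psi(r)\,(r+1/\Lambda)^{-(m-1)/2}.$$
In the first row, the expression inside the infimum is $t\Lambda(r+1/\Lambda)^{(3-m)/2}$, with $1/\Lambda\le r+1/\Lambda\le2$. In the second it is $t\Lambda^{(m-1)/2}e^{\Lambda r}(1+\Lambda r)^{-(m-1)/2}$. Both give the stated rates.

*Upper bound for unknown costs.* Cover $\Pi\mathcal X$ by $C_m\Lambda^m$ balls of diameter $1/\Lambda$. For any $\mu$, the pairs with $\Pi y$ in one of these balls have mass $\omega\ge c_m\Lambda^{-m}$. Let $x$ be a centerpoint of their conditional $y$-marginal, and let $s=et$. All these pairs have $g(x)\le s$. So $\Gamma_\mu\ge\omega$ for $o=\infty$, and $\Gamma_\mu\ge\omega/(d+1)$ for every finite $o$. Thus $R_\mu(x,s)\le e(d+1)t/\omega$.

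*Lower bound for unknown costs.* Let $\mathcal X$ be the unit ball. Take a maximal $1/\Lambda$-separated subset of the unit ball of $\mathbb R^m$, which has at least $\Lambda^m$ points. For each of its points $y$, put $g_y(x)=te^{\Lambda\|\Pi(x-y)\|}$. Let $\mu$ be uniform on the pairs $(y,g_y)$.

For $s<t$ we have $\Gamma_\mu(x,s,\infty)=0$. For $s\ge t$, a volume comparison gives $\Gamma_\mu(x,s,\infty)\le(1+2\ln(s/t))^m\Lambda^{-m}$. Hence $R_\mu(x,s)\ge c_m\Lambda^mt$ for every action. ∎

**Proof of Proposition 4.** Let
$$f_i(x)=(M-x_1-x_2)^2+\max\{0,\ x_i+x_1+x_2-M\}^2 .$$
This function is convex and smooth. Its unique minimizer over the box has $x_i=0$ and $x_1+x_2=M$. The minimum value is 0, and $g_i(x^*)=1$.

On $[0,M/3]^2$ the two losses agree and are at least $M^2/9$. The method must therefore query outside this square almost surely, or its expected cost is infinite. Its first such query has the same distribution under both losses, and one of its coordinates exceeds $M/3$. For some $i$, coordinate $i$ does so with probability at least $1/2$. On the instance $(f_i,g_i)$, this query alone has expected cost at least $e^{M/3}/2$. ∎
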